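# The Exact Threshold for NTP-Separability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear next-token predictor can drive its training loss down to the entropy of the data only if the data are *NTP-separable*. Thrampoulidis (2024) introduced this condition, proved it when the embedding dimension exceeds the number of distinct contexts, and asked for its exact threshold. We determine the threshold for Gaussian context embeddings and arbitrary support patterns. Supports may have any sizes and overlaps, token frequencies are unrestricted, and the vocabulary may be superpolynomially larger than the dimension. The threshold is the value of a variational problem that depends only on the supports. For two tokens it reduces to Cover's threshold. Under Zipf's law it is decided by the most frequent tokens. For balanced data it says that the decoder stores half a nat per parameter.

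## 1 Introduction

In next-token prediction (NTP), a context can occur many times in a corpus and be followed by different tokens. Thrampoulidis [1] therefore treats NTP as classification of $m$ distinct contexts with sparse soft labels. For a linear decoder, he identifies two conditions, compatibility and separability, under which the cross-entropy (CE) loss approaches the empirical entropy. Under the same conditions, gradient descent (GD) converges in direction to a max-margin decoder.

These conditions are verified in [1] when the embedding dimension $d$ exceeds $m$. Remark 1 and Section 7 of that paper leave open the question that we answer here: *Given the supports of a training set, at which dimension does it become NTP-separable?*

For two classes, the answer is Cover's $d=m/2$ [2]. The Gaussian comparison methods that extend this result treat a fixed number of outputs. Language models have many more tokens than dimensions, and their tokens are coupled by equality constraints along an irregular hypergraph of supports.

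**Model.** We fix an arbitrary family of supports and draw the context embeddings independently from a Gaussian distribution. Only the decoder is trained.

### 1.1 Contributions and Organization

**Exact threshold.** In Sec. 3 we attach a deterministic number $d_\star$ to the supports. Above $d_\star$, both conditions of [1] hold with high probability. Below $d_\star$, separability fails and the entropy cannot be approached.

**Explicit laws.** In Sec. 4 we relate $d_\star$ to the number of distinct contexts that precede each token. We treat Zipfian, balanced and bounded-support data.

**A method for large vocabularies.** In Sec. 5 we outline the proof. Its probabilistic estimates involve two tokens at a time, and a lattice property of the NTP constraints combines them. As a result, the vocabulary size enters the errors only through its logarithm.

Secs. 6 and 7 discuss related and future work. Complete proofs are in the appendix.

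## 2 Setup

Let $\mathcal V=[V]$, with $V\ge2$. Context $j\in[m]$ has positive frequency and a next-token distribution $\hat p_j$ with support $\mathcal S_j\subseteq\mathcal V$. Its embedding $h_j\in\mathbb R^d$ is the $j$-th row of a matrix $H$ with independent $N(0,1)$ entries. Any common nonsingular covariance gives the same results. The decoder $W\in\mathbb R^{V\times d}$ has rows $w_v$ and produces logits $Wh_j$.

**The two conditions.** Following [1], the data are *compatible* if some $W$ satisfies
$$(w_z-w_{z'})^\top h_j=\log(\hat p_{j,z}/\hat p_{j,z'})\qquad(j\in[m],\ z,z'\in\mathcal S_j).$$
They are *NTP-separable* if some $W$ satisfies
$$(w_z-w_{z'})^\top h_j=0,\qquad (w_z-w_v)^\top h_j\ge1\qquad(j\in[m],\ z,z'\in\mathcal S_j,\ v\notin\mathcal S_j).$$

Together they imply that $\inf\mathrm{CE}$ equals the entropy $\mathcal H$ [1, Prop. 1]. Separability is also necessary. Indeed, if $\mathrm{CE}(W_i)\to\mathcal H$, then the in-support logit differences converge and the off-support gaps diverge. A bounded correction cancels the former and leaves a separator.

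**Continuation counts.** Let $\mathcal N_v=\{j:v\in\mathcal S_j\}$ and $n_v=|\mathcal N_v|$. Order the tokens so that $n:=n_1\ge n_2\ge\dots\ge n_V$. We assume that the sets $\mathcal N_v$ are distinct, since merging tokens with equal sets does not affect separability.

**Regime.** We consider any sequence of datasets with
$$n\to\infty,\qquad \ell:=\log(mV)=n^{o(1)}.$$
Since $m\le nV$, the second condition only asks that $\log V=n^{o(1)}$.

## 3 At which dimension does the loss reach the entropy?

A logit $w_v^\top h_j$ has two parts. One is Gaussian noise, which would be present even if the decoder had never seen context $j$. The other is the decoder's response to that context. The following definition measures the response needed to bring the in-support tokens to the top.

**Definition 1 (Critical dimension).** Let $U\subseteq\mathcal V$. A *$j$-majorant* of $x\in\mathbb R^U$ is a vector $r\ge x$ that equals $x$ on $\mathcal S_j\cap U$.

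A *scheme* on $U$ is a centered Gaussian vector $g\in\mathbb R^U$, together with square-integrable random $j$-majorants $(r_{j,v})_{v\in U}$ of $g$, one for each context $j$. Write
$$\sigma(u,v)^2=\mathbb E(g_u-g_v)^2,\qquad \|r_u-r_v\|_{\mathsf L}^2=\sum_j\mathbb E(r_{j,u}-r_{j,v})^2 .$$
The scheme has *cost* $\beta$ if, for all $u\ne v$,
$$\sigma(u,v)>0\qquad\text{and}\qquad\|r_u-r_v\|_{\mathsf L}^2\le\beta\,\sigma(u,v)^2 .$$
Let $d_\star(U)$ be the infimum of the costs, and put $d_\star=d_\star(\mathcal V)$.

**Theorem 1 (Exact threshold).** *Fix $\varepsilon\in(0,1)$. There is $c>0$ such that, for large $n$, the following hold with probability at least $1-e^{-c\ell^2}$.*

1. *If $d\ge(1+\varepsilon)d_\star$, the data are NTP-separable. They are also compatible for all distributions $\hat p_j$ with the given supports. In particular, $\inf\mathrm{CE}=\mathcal H$.*
2. *If $d\le(1-\varepsilon)d_\star$, the data are not NTP-separable. In particular, $\inf\mathrm{CE}>\mathcal H$.*

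Thus $d_\star$ is the dimension at which the implicit-bias theorems of [1] begin to apply. The values of the nonzero probabilities play no role in it.

## 4 Evaluating the threshold

**Proposition 1.**

*(a) For every dataset and every $\varepsilon>0$,*
$$\frac{n_1+n_2}{2}\le d_\star\le\min\Big\{2n\log\frac mn+3n,\ \ 2(1+\varepsilon)\max_v n_v\log v+\Big(3+\frac1\varepsilon\Big)n\Big\}.$$
*The first inequality is an equality when $V=2$.*

*(b) Suppose that $k$ tokens have at least $n'$ contexts each, and that no support contains more than $S$ of these tokens. If $k/S\to\infty$, then $d_\star\ge(2-o(1))\,n'\log(k/S)$.*

*(c) Fix $c>0$. If $k\ge2$ and $n_v\le n^{1-c}$ for all $v>k$, then $d_\star=(1+o(1))\,d_\star([k])$.*

For binary one-hot data, part (a) gives Cover's $m/2$. The next statements follow directly from the proposition.

**Corollary 1.**

- ***Zipfian data.*** *If $n_v=O(nv^{-a})$ for a fixed $a>0$, then $d_\star=\Theta(n)$, whatever the values of $m$ and $V$. For every fixed $b>0$, the first $n^b$ tokens determine $d_\star$ up to a factor $1+o(1)$.*
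- ***Balanced data.*** *If all tokens have $n$ contexts, all supports have size $S$, and $V/S\to\infty$, then $d_\star\sim2n\log(V/S)$. Equivalently,*
$$m\log\binom VS\sim\tfrac12\,Vd_\star .$$
- ***Bounded supports.*** *If the support sizes are bounded, then $d_\star=\Theta(n+\max_v n_v\log v)$. If also $n=o(\max_v n_v\log v)$, then $d_\star\sim2\max_v n_v\log v$.*

**Remark 1.** Listing $m$ supports of size $S$ takes $m\log\binom VS$ nats, and the decoder has $Vd$ parameters. The balanced law therefore gives half a nat per parameter. It holds for every balanced pattern, including highly structured ones.

## 5 From separators to schemes and back

A separator can place different groups of tokens at very different scales. We first work at one scale at a time.

**Definition 2 (Weak scheme).** A scheme on $U$ is *weak, with cost $\beta$ and tolerance $\zeta$*, if $\max_{u,v}\sigma(u,v)=1$ and
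$$\|r_u-r_v\|_{\mathsf L}^2\le\beta\big(\sigma(u,v)^2+\zeta^2\big)\qquad(u,v\in U).$$
Here $\sigma(u,v)=0$ is allowed.

In the next three propositions, $\varepsilon\in(0,1/10)$ is fixed and $n$ is large.

**Proposition 2 (Separators give weak schemes).** *Let $n/4\le d\le n^{1+o(1)}$. Suppose the data are NTP-separable with probability at least $e^{-\ell^2/4}$. Then every $U$ with $|U|\ge2$ has a weak scheme with cost $(1+\varepsilon)d$ and tolerance $n^{-1/9}$.*

*Proof sketch (App. B.3).* We average the separator over small perturbations of $H$. By convexity, the averaged logits still satisfy the constraints. Integration by parts splits them into nearly Gaussian noise and a response whose squared size is at most about $d$ times the noise variance. ∎

**Proposition 3 (Local to global).** *Fix $c>0$ and let $\beta\ge n/4$. Suppose every $U$ with $|U|\ge2$ has a weak scheme with cost $\beta$ and tolerance $n^{-c}$. Then $\mathcal V$ has a scheme of cost $(1+11\varepsilon)\beta$ with $1\le\sigma(u,v)\le n^{1/4}$ for all $u\neq v$.*

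*Proof sketch (App. B.4).* Otherwise there is a dual obstruction. Two distant tokens cannot both be nearly top in substantially more than $\beta$ contexts. A weak scheme therefore confines the obstruction to a single cluster with fewer contexts. After $O(1/\varepsilon)$ rounds no contexts remain. ∎

**Proposition 4 (Schemes give separators).** *Suppose $\mathcal V$ has a scheme of cost $\beta$ with $1\le\sigma(u,v)\le n^{1/4}$ for all $u\ne v$. If $d\ge(1+\varepsilon)\beta$, then conclusion 1 of Theorem 1 holds with probability at least $1-e^{-c\ell^2}$, where $c=c(\varepsilon)>0$.*

*Proof sketch (App. B.5).* We average a Farkas certificate over perturbations of $H$. Each short averaging step shrinks a transportation norm of the certificate by about $\sqrt{\beta/d}$. Averaging preserves the mean, so certificates must be rare. ∎

**Proof of Theorem 1.** Choose $\varepsilon'>0$ small compared with $\varepsilon$. A scheme of cost $(1+\varepsilon')d_\star$ restricts, after rescaling, to a weak scheme on every $U$. Propositions 3 and 4, applied with $\varepsilon'$, give part 1.

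Separability is monotone in $d$. For part 2 we may therefore assume $\varepsilon<1/3$ and $d=\lfloor(1-\varepsilon)d_\star\rfloor$. Proposition 1(a) gives $n/4\le d\le n^{1+o(1)}$. If separability had probability at least $e^{-\ell^2/4}$, Propositions 2 and 3 would give $d_\star\le(1+11\varepsilon')(1+\varepsilon')d<d_\star$. ∎

## 6 Related work

The closest work is [1], which defines the problem and proves the sufficient condition $d>m$. For a single output, sharp thresholds go back to Cover [2] and Gardner [3], and are explained by Gaussian comparison and conic geometry [4, 5]. The value of half a nat per weight already appears in Gardner's calculation for sparse patterns.

For a fixed number of outputs, precise asymptotics are available through message passing [6], the Kac–Rice formula [7] and matrix min–max theorems [8, 9]. These results do not cover a vocabulary that grows with the dimension or exceeds it.

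Zucchet, Lee and Linderman [10] study uniform distributions on random supports of size $S$. Under their notions of storage, they obtain capacity $Vd/S$ up to logarithmic factors. Barnfield et al. [11] prove the threshold $d^2\sim2N\log N$ for storing $N$ associations in a linear memory; see also [12]. That model has fixed random output embeddings and one answer per input. Madden, Fox and Thrampoulidis [13] bound the capacity of transformers for arbitrary next-token distributions. Theorem 1 instead gives a sharp constant for each individual support pattern.

Several ingredients are classical. Lemma 2(a) applies the submodular form of the Sudakov–Fernique inequality; compare [14]. Lemma 5 is a leave-one-out argument in the spirit of [15]. The Hilbert-space problem in App. B.4 is related to the infinite-dimensional formulations of [7, 16]. We use standard Gaussian calculus from [17].

## 7 Conclusion, limitations and future work

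For Gaussian embeddings, one number computed from the supports decides whether linear NTP can reach the entropy. Three limitations suggest further work.

- **Structured embeddings:** Our embeddings are independent of each other and of the supports. Learned embeddings can have a much smaller threshold [10].
- **Computing $d_\star$:** For general data the answer is variational. We give neither a closed form nor an efficient algorithm for it.
- **The critical window:** Theorem 1 locates the transition up to a factor $1+o(1)$. Its width remains open.

## A Notations

The norm $\|\cdot\|$ is Euclidean or Hilbert–Schmidt, and $\|\cdot\|_2$ is its $L^2$ version for random quantities. We write $\mathsf L=L^2(\Omega;\mathbb R^m)$, as in Definition 1. Sums over $uv$ run over unordered pairs of tokens. The letter $C$ denotes absolute constants, and all selections are taken measurable.

For weights $\Gamma_{uv}\ge0$, put $|\Gamma|=\sum_{uv}\Gamma_{uv}$ and
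$$\mathcal E_\Gamma(r)=\sum_{uv}\Gamma_{uv}(r_u-r_v)^2,\qquad f_{j,\Gamma}(x)=\min_{r\text{ a }j\text{-majorant of }x}\mathcal E_\Gamma(r),\qquad F(\Gamma,g)=\sum_j\mathbb Ef_{j,\Gamma}(g).$$
For a fixed matrix $W$, $F(\Gamma,W)$ means $F(\Gamma,W\xi)$ with $\xi\sim N(0,I_d)$. The function $F$ is concave and nondecreasing in $\Gamma$. Since majorants can be added, $\sqrt F$ is subadditive in $W$.

For functions of $H$, let $\partial_{ji}=\partial/\partial h_{ji}$ and $\partial^*_{ji}=h_{ji}-\partial_{ji}$. Let $\nabla_j$ be the gradient in $h_j$. For an $\mathbb R^d$-valued function $w$, define
$$\delta_jw=\sum_i\partial^*_{ji}w_i,\qquad (\operatorname{div}w)_j=\sum_i\partial_{ji}w_i .$$
Thus $w^\top h_j=\delta_jw+(\operatorname{div}w)_j$. These operators act on decoders one token at a time.

Let $P_t\varphi(H)=\mathbb E_G\,\varphi(e^{-t}H+\sqrt{1-e^{-2t}}\,G)$, where $G$ is an independent copy of $H$. This semigroup is self-adjoint and satisfies
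$$\nabla P_t=e^{-t}P_t\nabla,\qquad P_t(h_{ji}\varphi)=e^{-t}\big(\partial^*_{ji}+e^{2t}\partial_{ji}\big)P_t\varphi .\tag{1}$$

## B Proofs

### B.1 Auxiliary Lemmata

**Lemma 1 (Majorants).**

*(a) Clipping a majorant of $x$ at $\max_vx_v$ gives a majorant and increases no $|r_u-r_v|$.*

*(b) If $\operatorname{Var}g_v\le1$ for all $v$, then $g$ has majorants with $\|r_v-\ell\mathbf 1\|_{\mathsf L}\le\ell\sqrt{2n}$.*

*(c) In any scheme, $\bar r_{j,v}:=\mathbb Er_{j,v}$ is nonnegative and vanishes for $j\in\mathcal N_v$. Put $T_v(\theta)=\{j:\bar r_{j,v}\le\theta\}$. As $\theta/\sigma(u,v)\to0$,*
$$\|r_u-r_v\|_{\mathsf L}^2\ge\big(\tfrac12-o(1)\big)\big(|T_u(\theta)|+|T_v(\theta)|\big)\sigma(u,v)^2 .$$
*For $\theta=0$ the term $o(1)$ is absent.*

*Proof.* Part (a) is immediate. For (b), take $r_{j,v}=\max(g_v,\ell)$ off the support. Then $\|r_v-\ell\mathbf 1\|_{\mathsf L}^2\le n(\ell^2+1)+me^{-\ell^2/2}$.

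For (c), let $j\in T_u(\theta)$. The slack $r_{j,u}-g_u$ is nonnegative with mean at most $\theta$, and
$$r_{j,v}-r_{j,u}\ge g_v-g_u-(r_{j,u}-g_u).$$
By Markov's inequality, $\mathbb E(r_{j,v}-r_{j,u})_+^2\ge(\frac12-o(1))\sigma(u,v)^2$. For $j\in T_v(\theta)$ the same bound holds for the negative part. Summing over $j$ proves the claim. ∎

**Lemma 2 (Comparison).** *Let $g,g'$ be centered Gaussian vectors whose metrics satisfy $\sigma'\le\sigma$.*

*(a) For every $\Gamma$, $F(\Gamma,g')\le F(\Gamma,g)$.*

*(b) If $g$ has no majorants with $\|r_u-r_v\|^2_{\mathsf L}\le b_{uv}$ for all pairs, then some $\Gamma$ with $|\Gamma|=1$ satisfies $F(\Gamma,g)\ge\sum_{uv}\Gamma_{uv}b_{uv}$.*

*(c) If $(g,r)$ is a scheme and $\eta>0$, then $g'$ has majorants $r'$, which are functions of $g'$, with $\|r'_u-r'_v\|_{\mathsf L}^2\le\|r_u-r_v\|_{\mathsf L}^2+\eta$ for all pairs.*

*Proof.* If $r,r'$ are $j$-majorants of $x,x'$, then $r\vee r'$ and $r\wedge r'$ are $j$-majorants of $x\vee x'$ and $x\wedge x'$. Moreover,
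$$\mathcal E_\Gamma(r\vee r')+\mathcal E_\Gamma(r\wedge r')\le\mathcal E_\Gamma(r)+\mathcal E_\Gamma(r').$$
So $f=f_{j,\Gamma}$ is submodular. It is also invariant under adding constant vectors, and it has quadratic growth. After mollification, its Hessian has nonpositive off-diagonal entries and zero row sums.

Take $g,g'$ independent and set $g_t=\sqrt t\,g+\sqrt{1-t}\,g'$. Gaussian integration by parts gives
$$\frac{d}{dt}\mathbb Ef(g_t)=-\frac12\sum_{uv}\big(\sigma(u,v)^2-\sigma'(u,v)^2\big)\,\mathbb E\,\partial_u\partial_vf(g_t)\ge0 .$$
This proves (a).

For (b), consider the vectors that dominate $(\|r_u-r_v\|^2_{\mathsf L})_{uv}$ for some majorants $r$ that are functions of $g$. They form a convex, upward closed set that does not contain $b$. A separating hyperplane gives $\Gamma$. Part (c) follows by applying (b) to $g'$ and then using (a). ∎

**Lemma 3 (Smoothing).** *Let $\varphi$ be a vector-valued function of $H$ with $\|\varphi\|\le e^{\ell^2}$. For $s\in(0,1)$, put $\omega=P_s\|\varphi\|+e^{-\ell^2}$ and $K=C\ell/\sqrt s$. Then, pointwise,*
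$$\|\nabla^iP_s\varphi\|\le K^i\omega\quad(i=0,1,2),\qquad\|\nabla\omega\|\le K\omega .$$

*Proof.* Pair $\nabla^iP_s\varphi$ with a unit tensor and integrate by parts. The result is
$$(e^{2s}-1)^{-i/2}\,\mathbb E_G\big\langle\varphi(e^{-s}H+\sqrt{1-e^{-2s}}\,G),\,q(G)\big\rangle,$$
where $q$ is a vector polynomial of degree $i$ with $\|q\|_2\le\sqrt2$.

Hypercontractivity gives $\|q\|_{L^p}\le p^{i/2}\|q\|_2$ for $p\ge2$. Hence $\|q\|\le(C\ell)^i$ outside an event of probability $e^{-4\ell^2}$. By Cauchy–Schwarz, that event contributes at most $\sqrt2e^{-\ell^2}$ to the expectation. This proves the first bound. Applying it to $\|\varphi\|$ proves the second. ∎

**Lemma 4 (Divergences).** *Let $\psi>0$ satisfy $\|\nabla\psi\|\le K\psi$, where $K\ge1$. Then*
$$\|\psi\,\delta_jw\|_2\le3K\|\psi w\|_2+\|\psi\nabla_jw\|_2,\tag{2}$$
$$\|\psi\operatorname{div}w\|_2\le(\sqrt d+2K)\|\psi w\|_2+\|\psi\nabla w\|_2 .\tag{3}$$
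*Inequality (2) also holds for the full divergence $\sum_{k,i}\partial^*_{ki}A_{ki}$, with $A$ in place of $w$ and $\nabla$ in place of $\nabla_j$.*

*Proof.* For any set of Gaussian coordinates, the standard divergence inequality [17] reads
$$\mathbb E\Big(\sum_a\partial_a^*A_a\Big)^2\le\sum_a\mathbb EA_a^2+\sum_{a,b}\mathbb E(\partial_bA_a)^2 .$$
The adjoint of $\operatorname{div}$ is $y\mapsto(\sum_j\partial^*_{ji}y_j)_{i\le d}$. Applying the inequality to each column of $H$ shows that, on the $k$-th Wiener chaos, this adjoint has squared norm at most $d+k$. Summing over chaoses gives
$$\|\operatorname{div}w\|_2^2\le d\|w\|_2^2+\|\nabla w\|_2^2 .$$
Apply these two inequalities to $\psi w$ and use the product rule. ∎

### B.2 Key Lemma

The next lemma shows that $\delta_jW$ behaves like the logits of a fresh context. Its error is additive in the whole sum over $j$ and does not grow with the number of terms.

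**Lemma 5.** *Let $K\ge\ell$. Let $\omega>0$, $\Gamma_{uv}>0$ and $W$ be smooth functions of $H$ satisfying*
$$\|\nabla\omega\|\le K\omega,\qquad\|\nabla\Gamma_{uv}\|\le K\Gamma_{uv},\qquad\|w_v\|\le\omega,\qquad\|\nabla w_v\|\le K\omega .$$
*Then*
$$\Big|\Big(\mathbb E\sum_jf_{j,\Gamma}(\delta_jW)\Big)^{1/2}-\big(\mathbb EF(\Gamma,W)\big)^{1/2}\Big|\le CK^3\big(\mathbb E|\Gamma|\omega^2\big)^{1/2}.$$

*Proof.* Adding $x-x'$ to a majorant of $x'$ gives a majorant of $x$. Hence
$$\big|f_{j,\Gamma}(x)^{1/2}-f_{j,\Gamma}(x')^{1/2}\big|\le\mathcal E_\Gamma(x-x')^{1/2}.\tag{4}$$
By Lemma 1(a), we also have
$$\big|f_{j,\Gamma}(x)^{1/2}-f_{j,\Gamma'}(x)^{1/2}\big|\le2\|x\|_\infty\Big(\sum_{uv}\big(\sqrt{\Gamma_{uv}}-\sqrt{\Gamma'_{uv}}\big)^2\Big)^{1/2}.\tag{5}$$

Replace $(W,\Gamma)$ by $(W/\omega,\omega^2\Gamma)$. This leaves $F$ unchanged. By (4) and the product rule, it changes the other term by at most $2K(\mathbb E|\Gamma|\omega^2)^{1/2}$. After tripling $K$, we may therefore assume $\omega=1$.

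Let $H^j$ be $H$ with row $j$ resampled, and put $x_j=W(H^j)h_j$. Since $h_j$ is independent of $H^j$,
$$\mathbb EF(\Gamma,W)=\sum_j\mathbb Ef_{j,\Gamma(H^j)}(x_j).$$
Fix a pair $uv$, and set $w=w_u-w_v$ and $\psi=\sqrt{\Gamma_{uv}}$. Write $\Delta_j\varphi=\varphi(H)-\varphi(H^j)$. Note that $\delta_jw-w(H^j)^\top h_j=\delta_j\Delta_jw$. By (4), (5) and Minkowski's inequality, it suffices to prove
$$\sum_j\|\psi\,\delta_j\Delta_jw\|_2^2\le CK^4\|\psi\|_2^2,\qquad\sum_j\mathbb E\|x_j\|_\infty^2(\Delta_j\psi)^2\le CK^6\|\psi\|_2^2 .\tag{6}$$

The Gaussian Poincaré inequality gives $\sum_j\|\Delta_j\varphi\|_2^2\le2\|\nabla\varphi\|_2^2$. Since
$$\psi\,\Delta_jw=\Delta_j(\psi w)-w(H^j)\,\Delta_j\psi,$$
we obtain $\sum_j\|\psi\Delta_jw\|_2^2\le CK^2\|\psi\|_2^2$. Also, $\nabla_j\Delta_jw=\nabla_jw$. The first bound in (6) now follows from (2).

On the events $\|x_j\|_\infty\le K^2$, the second bound follows from the Poincaré inequality. Each complementary event has probability at most $2Ve^{-K^4/2}$. Since $\log\psi$ is $K$-Lipschitz, Gaussian concentration gives $(\mathbb E\psi^4)^{1/2}\le e^{4K^2}\|\psi\|_2^2$. By Hölder's inequality and $mV\le e^K$, the complementary events contribute at most $C\|\psi\|_2^2$ in total. ∎

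### B.3 Proof of Proposition 2

Fix $U$ and a token $o\in U$. For a decoder with rows indexed by $U$, write
$$D(W)=\max_{u,v}\|w_u-w_v\|,\qquad Q(\Gamma,W)=\sum_{uv}\Gamma_{uv}\|w_u-w_v\|^2 .$$

*Step 1: Smoothing the separator.* A separator has distinct rows, because the sets $\mathcal N_v$ are distinct. When one exists, restrict it to $U$ and normalize it so that $w_o=0$ and $D(W)=1$. Some entry then has modulus at least $1/(2\sqrt d)$. Keep the most likely event on which the position and sign of this entry are fixed, and set $W=0$ elsewhere. Then $D(\mathbb EW)\ge e^{-\ell^2/4-C\ell}$.

Put $W_t=P_tW$ and $a(t)=\mathbb ED(W_t)^2$. By Jensen's inequality, $e^{-\ell^2/2-C\ell}\le a(t)\le1$. Let $s=\ell^{-3}$. The function $a$ cannot halve $\lfloor\ell^2\rfloor$ times in succession, so some $t\in[s,1/\ell]$ satisfies $a:=a(t)\ge a(t-s)/2$. Set
$$\omega=P_sD(W_{t-s})+e^{-\ell^2}.$$
Then $\mathbb E\omega^2\le5a$. By Lemma 3, $W_t$ and $\omega$ satisfy the hypotheses of Lemma 5 for every $K\ge\ell^3$.

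*Step 2: Bounding the cost for smooth weights.* The vectors whose maximum is attained at every token of $\mathcal S_j\cap U$ form a convex cone, which contains $Wh_j$. By (1), it also contains
$$x=\delta_jW_t+e^{2t}(\operatorname{div}W_t)_j .$$
Hence $(\max_vx_v)\mathbf 1-e^{2t}(\operatorname{div}W_t)_j$ is a $j$-majorant of $\delta_jW_t$.

Let $\Gamma$ be positive and smooth, with $|\Gamma|\le2$ and $\|\nabla\Gamma_{uv}\|\le K\Gamma_{uv}$ for some $K\ge\ell^3$. Lemma 5 and (3) give
$$\big(\mathbb EF(\Gamma,W_t)\big)^{1/2}\le e^{2t}\sqrt d\,\big(\mathbb EQ(\Gamma,W_t)\big)^{1/2}+CK^3\sqrt a .\tag{7}$$

*Step 3: Choosing the weights.* Let $\beta=(1+\varepsilon)d$ and $\zeta=n^{-1/9}$, and suppose the required weak scheme does not exist. By Lemma 2(b) and scaling, there are weights $\Gamma^0(H)$ with $|\Gamma^0|=1$ and
$$F(\Gamma^0,W_t)\ge\beta\big(Q(\Gamma^0,W_t)+\zeta^2D(W_t)^2\big).\tag{8}$$
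Put $s'=n^{-1/4}$ and $\Gamma_{uv}=P_{s'}\Gamma^0_{uv}+e^{-\ell^2}$. By Lemma 3, (7) applies with $K=n^{1/8+o(1)}$.

Let $H_\phi=H\cos\phi+G\sin\phi$, and let $H'=H_\alpha$, where $\cos\alpha=e^{-s'}$. The velocity $\dot H_\phi$ is standard Gaussian and independent of $H_\phi$. Integrating along this path and using the Gaussian maximal inequality, we get
$$\Big\|\max_v\|w_{t,v}(H)-w_{t,v}(H')\|\Big\|_2\le C\alpha\sqrt\ell\,\ell^3\|\omega\|_2\le n^{-1/8+o(1)}\sqrt a .\tag{9}$$

Concavity gives $\mathbb EF(\Gamma,W_t)\ge\mathbb EF(\Gamma^0(H'),W_t(H))$. We replace $W_t(H)$ by $W_t(H')$ using subadditivity, Lemma 1(b) and (9). The same replacement in $Q$ uses only (9). With $X^2=\mathbb EQ(\Gamma^0,W_t)$, the results are
$$\big(\mathbb EF(\Gamma,W_t)\big)^{1/2}\ge\big(\mathbb EF(\Gamma^0,W_t)\big)^{1/2}-n^{3/8+o(1)}\sqrt a,$$
$$\big(\mathbb EQ(\Gamma,W_t)\big)^{1/2}\le X+n^{-1/8+o(1)}\sqrt a .$$
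Combining these with (7) and (8) yields
$$\sqrt{\beta(X^2+\zeta^2a)}\le e^{2t}\sqrt d\,X+n^{3/8+o(1)}\sqrt a .$$

By Cauchy–Schwarz, the left side is at least $e^{2t}\sqrt d\,X+\zeta\sqrt{(\beta-e^{4t}d)a}$. Since $t\to0$, the factor $\zeta\sqrt{\beta-e^{4t}d}$ is at least a constant times $n^{7/18}$. As $7/18>3/8$, this is a contradiction. ∎

### B.4 Proof of Proposition 3

Put $\gamma=(1+10\varepsilon)\beta$ and $\zeta=n^{-c}$. In this proof, norms and inner products are those of $\mathsf L$. A quantity is *negligible* if it is at most $n^{-a}$, where $a>0$ depends only on $\varepsilon$, $c$ and the number of rounds performed below. Multiplying by a power of $\ell$ preserves this property.

*An obstruction.* Let $\Omega$ be generated by independent standard Gaussians $g^0_1,\dots,g^0_V,\xi_1,\xi_2,\dots$. Fix a linear isometry $\mathcal G$ from the separable space $\mathsf L$ onto the closed span of the $\xi_i$. We seek a scheme of the form
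$$g_v=g_v^0+\mathcal Gw_v,\qquad r_v=\sqrt\gamma\,w_v+e_v+b,$$
where $w_v,e_v,b\in\mathsf L$, $\|w_v\|\le R:=n^{1/4}/3$ and $\|e_v\|\le1$. Such a scheme has $\sigma(u,v)^2=2+\|w_u-w_v\|^2$ and cost $\gamma+2$, so it proves the proposition.

Suppose none exists. The Hahn–Banach theorem applies, since the variables $e_v$ give the relevant convex set an interior point. It gives $(y_v)\in\mathsf L^V$ with
$$\sum_v\|y_v\|=1,\qquad\sum_vy_v=0,\qquad y_{j,v}\ge0\quad(j\notin\mathcal N_v),$$
and
$$R\sum_v\sup_{\|w\|\le1}\Big|\sum_j\mathbb E[y_{j,v}\,\mathcal Gw]-\sqrt\gamma\langle y_v,w\rangle\Big|\le\sum_{j,v}\mathbb E[y_{j,v}g_v^0]\le\ell\sqrt{2n}.\tag{10}$$
For the last inequality, replace $g^0$ by the majorants of Lemma 1(b), which can only increase the sum.

Call a pair $(U,J)$ of token and context sets *essential* if
$$\sum_{v\notin U}\|y_v\|\quad\text{and}\quad\beta^{-1/2}\sum_{v\in U}\sum_{j\notin J}\mathbb E|y_{j,v}|$$
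are negligible, and either $U=\mathcal V$ or $|J|\le3\beta$. The pair $(\mathcal V,[m])$ is essential.

From any essential pair $(U,J)$ we will construct an essential pair $(U',J')$ with
$$|J'|\le\min\{3\beta,\ |J|-9\varepsilon\beta\}.\tag{11}$$
After $O(1/\varepsilon)$ rounds, this is a contradiction.

We use one consequence of (10) repeatedly. Let $\|w_v\|\le1$, and truncate the Gaussians $\mathcal Gw_v$ at $\ell$ on the contexts outside $J$. Then
$$\beta^{-1/2}\sum_{v\in U}\Big|\sum_{j\in J}\mathbb E[y_{j,v}\,\mathcal Gw_v]-\sqrt\gamma\langle y_v,w_v\rangle\Big|\quad\text{is negligible.}\tag{12}$$
Taking $w_v=y_v/\|y_v\|$ (any unit vector if $y_v=0$) gives standard Gaussians $\chi_v$ and errors $\epsilon_v\ge0$, with negligible sum, such that
$$\sqrt\gamma\,\|y_v\|\le\sum_{j\in J}\mathbb E[y_{j,v}\chi_v]+\epsilon_v\sqrt\beta .\tag{13}$$

*Step 1: Removing tokens with few constraints.* Off $\mathcal N_v$ we may replace $\chi_v$ by its positive part. By Cauchy–Schwarz, the sum in (13) is at most $\|y_v\|\sqrt{(|J|+|\mathcal N_v\cap J|)/2}$. So the tokens that violate
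$$|J|+|\mathcal N_v\cap J|>2(1+5\varepsilon)\beta\tag{14}$$
have negligible total norm. Remove them from $U$. If any token is removed, then $|J|\le3\beta$, so the pair remains essential. Since $\sum_vy_v=0$, no $y_v$ has norm greater than $1/2$. Hence $|U|\ge2$.

*Step 2: Testing against a weak scheme.* Take a weak scheme $(g,r)$ on $U$, and keep only the contexts in $J$. Translate so that $g_o=0$ for some $o\in U$, and clip as in Lemma 1(a). Define
$$\mu=\max\Big\{\sum_{v\in U}\langle y_v,w_v\rangle:\ w_o=0,\ \|w_u-w_v\|\le\sigma(u,v)\Big\}\ge0 .$$
We claim that if $\|\rho_u-\rho_v\|\le\sqrt\beta\,(\sigma(u,v)+2\zeta)$ and $\|\rho_o\|\le C\ell\sqrt{|J|}$, then
$$\beta^{-1/2}\sum_{v\in U}\langle y_v,\rho_v\rangle\le(1+\varepsilon)\mu+\text{negligible}.\tag{15}$$

To see this, take a maximal $(2\zeta/\varepsilon)$-separated subset of $U$ containing $o$. On it, $\rho/\sqrt\beta$ is $(1+\varepsilon)$-Lipschitz. Kirszbraun's theorem extends a Lipschitz map between Hilbert spaces with the same constant. The extension to $U$ is within $O(\zeta/\varepsilon)$ of $\rho/\sqrt\beta$ at every token. This proves (15) with $\rho_v-\rho_o$ in place of $\rho_v$. The remaining term $\beta^{-1/2}\langle\sum_{v\in U}y_v,\rho_o\rangle$ is zero if $U=\mathcal V$, and is negligible if $|J|\le3\beta$.

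Let $w$ attain $\mu$. The increments of $(\mathcal Gw_v)$ are dominated by $\sigma$. By Lemmas 2(c) and 1(a), this vector has majorants $\rho$ on $J$ to which (15) applies, after extending them by zero outside $J$. The signs of $y$ give
$$\sum_{v\in U}\sum_{j\in J}\mathbb E[y_{j,v}\,\mathcal Gw_v]\le\sum_{v\in U}\langle y_v,\rho_v\rangle .$$
By (12) and (15), $\sqrt{1+10\varepsilon}\,\mu\le(1+\varepsilon)\mu+\text{negligible}$. Hence $\mu$ is negligible.

Now apply (15) to the means $\bar r_v$. We obtain
$$\sum_{v\in U}\sum_{j\in J}\bar r_{j,v}\,\mathbb Ey_{j,v}\le\eta\sqrt\beta\tag{16}$$
for some negligible $\eta\ge\zeta$. Every summand in (16) is nonnegative.

*Step 3: A single cluster remains.* Put $\theta=\sqrt\eta$, and take the sets $T_v(\cdot)$ of Lemma 1(c) inside $J$. Split the sum in (13) at $T_v(\theta)$. Use Cauchy–Schwarz on $T_v(\theta)$, and truncate $\chi_v$ at $\ell$ on the rest. This gives
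$$\sqrt\gamma\,\|y_v\|\le\big(\sqrt{|T_v(\theta)|}+1\big)\|y_v\|+\frac\ell\theta\sum_{j\in J}\bar r_{j,v}\,\mathbb Ey_{j,v}+\epsilon_v\sqrt\beta .$$
By (16), the tokens outside
$$U'=\{v\in U:|T_v(\theta)|>(1+5\varepsilon)\beta\}$$
have negligible total norm. By Lemma 1(c), any two tokens of $U'$ satisfy $\sigma(u,v)\le\ell\theta$.

*Step 4: Shrinking the set of contexts.* Fix $u\in U'$ and let $J'=T_u(\sqrt\theta)$. Some $v\in U$ has $\sigma(u,v)\ge1/2$. Lemma 1(c) gives
$$|J'|+|\mathcal N_v\cap J|\le(2+o(1))\beta .$$
Together with (14), this proves (11).

It remains to check that $(U',J')$ is essential. Consider the pairs $(j,v)$ with $v\in U'$ and $j\in J\setminus J'$.

- If $\bar r_{j,v}\ge\sqrt\theta/2$, then $y_{j,v}\ge0$. By (16), these pairs contribute at most $2\eta\sqrt{\beta/\theta}$ to $\sum\mathbb E|y_{j,v}|$.
- Otherwise $|\bar r_{j,v}-\bar r_{j,u}|\ge\sqrt\theta/2$. Since $\|\bar r_v-\bar r_u\|^2\le2\beta\ell^2\theta^2$, each $v$ has at most $8\beta\ell^2\theta$ such contexts. By Cauchy–Schwarz, these pairs contribute at most $3\ell\sqrt{\beta\theta}$.

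Both contributions are negligible after division by $\sqrt\beta$. ∎

### B.5 Proof of Proposition 4

A *certificate* is a nonzero $Y\in\mathbb R^{m\times V}$ whose columns satisfy
$$\sum_vy_v=0,\qquad y_{j,v}\ge0\quad(j\notin\mathcal N_v),\qquad H^\top y_v=0 .$$
Suppose there is no certificate. By Farkas' lemma, for all offsets $L_j\in\mathbb R^V$ there is a $W$ such that each $Wh_j-L_j$ attains its maximum at every token of $\mathcal S_j$. The choice $L_j=\mathbf 1_{\mathcal S_j}$ gives separability. The choice $L_{j,v}=\log\hat p_{j,v}$ on $\mathcal S_j$ gives compatibility. It therefore suffices to bound the probability $p$ that a certificate exists.

For a family $X=(x_v)$ of Euclidean vectors with zero sum, define
$$\|X\|_\sharp=\max\Big\{\sum_v\langle x_v,w_v\rangle:\|w_u-w_v\|\le\sigma(u,v)\Big\}.$$
By convex duality, $\|X\|_\sharp$ is the minimum of $\sum_{uv}\sigma(u,v)\|\Phi_{uv}\|$ over *flows* $\Phi$, that is, over representations $X=\sum_{uv}\Phi_{uv}(e_u-e_v)^\top$, where $e_v$ are the standard basis vectors. Note that $\max_v\|x_v\|\le\|X\|_\sharp\le n^{1/4}\sum_v\|x_v\|$.

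Choose a certificate with $\|Y\|_\sharp=1$ whenever one exists. Keep the most likely event on which the position and sign of its largest entry in modulus are fixed, and set $Y=0$ elsewhere. With $Y_t=P_tY$,
$$a(t):=\mathbb E\|Y_t\|_\sharp\ge\|\mathbb EY\|_\sharp\ge p\,e^{-C\ell}.\tag{17}$$

For $t>0$, let $Z_t$ have columns $z_{t,v}=\sum_j\nabla_j(y_{t,v})_j\in\mathbb R^d$. Set $s=\ell^{-3}$ and $K=\ell^3$. By (1), $Z_{t+s}=e^{-s}P_sZ_t$. Fix $t\le1/\ell$ and write $A=a(t)+e^{-\ell^2/2}$. Recall from Lemma 1(c) that $\beta\ge n/2$.

*Step 1: The signs of $Y$ bound $Z$.* Let $\Phi$ be an optimal flow for $Y_t$. Put
$$\omega_{uv}=P_s\|\Phi_{uv}\|+e^{-\ell^2},\qquad\Gamma_{uv}=\omega_{uv}/\sigma(u,v).$$
Then $\mathbb E|\Gamma|\le\mathbb E\sum_{uv}\sigma(u,v)\omega_{uv}\le A$.

Let $W^0$ attain $\|Z_{t+2s}\|_\sharp$, with $w^0_1=0$, and put $W=P_sW^0$. Self-adjointness and integration by parts give
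$$\mathbb E\|Z_{t+2s}\|_\sharp\le\mathbb E\sum_v\langle z_{t+s,v},w_v\rangle=\mathbb E\sum_{j,v}(y_{t+s,v})_j\,\delta_jw_v .$$
Replacing $\delta_jW$ by a $j$-majorant can only increase the last sum. Since $P_s\Phi$ is a flow for $Y_{t+s}$, Cauchy–Schwarz bounds that sum by
$$A^{1/2}\Big(\mathbb E\sum_jf_{j,\Gamma}(\delta_jW)\Big)^{1/2}.$$

We have $\|w_u-w_v\|\le\sigma(u,v)$ pointwise. Lemma 2(a) therefore gives $\mathbb EF(\Gamma,W)\le\beta A$. By Lemma 3, we may apply Lemma 5 with $\omega=n^{1/4}$, which yields
$$\mathbb E\|Z_{t+2s}\|_\sharp\le\big(\sqrt\beta+CK^3n^{1/4}\big)A=(1+o(1))\sqrt\beta\,A .\tag{18}$$

*Step 2: The kernel condition bounds $Y$.* Put $t'=t+3s$. By (1), the equation $H^\top y_v=0$ implies
$$\sum_k\big(\partial^*_{ki}+e^{2t'}\partial_{ki}\big)(y_{t',v})_k=0\qquad(i\le d).$$
Apply $\partial_{ji}$ and sum over $i$. Since $\partial_{ji}\partial^*_{ki}-\partial^*_{ki}\partial_{ji}=\mathbf 1\{j=k\}$, we obtain
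$$d\,Y_{t'}=-e^{2t'}\operatorname{div}Z_{t'}-\mathcal RY_{t'},\qquad(\mathcal Ry)_j:=\sum_{k,i}\partial^*_{ki}\partial_{ji}y_k .\tag{19}$$

We bound both terms one flow edge at a time. Let $\varphi$ and $\omega$ be as in Lemma 3, and apply Lemma 4 with $\psi=\omega^{-1/2}$. By Cauchy–Schwarz,
$$\mathbb E\|\operatorname{div}P_s\varphi\|\le(\sqrt d+3K)\big(\mathbb E\|\varphi\|+e^{-\ell^2}\big).$$
The same argument at time $3s$, using the full divergence, gives
$$\mathbb E\|\mathcal RP_{3s}\varphi\|\le4K^2\big(\mathbb E\|\varphi\|+e^{-\ell^2}\big).$$

Apply the first bound to the edges of an optimal flow for $Z_{t+2s}$. These are bounded by $e^{C\ell}$, by Lemma 3. Apply the second bound to the edges of $\Phi$. With (18) and (19), this gives
$$a(t+3s)\le\big((1+\varepsilon)^{-1/2}+o(1)\big)\big(a(t)+e^{-\ell^2/2}\big).$$

Starting from $a(0)\le1$, iterate $\lfloor\ell^2/3\rfloor$ times. We reach a time $t$ with $a(t)\le e^{-c\ell^2}$, where $c=c(\varepsilon)>0$. By (17), $p\le e^{-c\ell^2+C\ell}$. ∎

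### B.6 Proof of Proposition 1

**Part (a).** The lower bound is Lemma 1(c) with $\theta=0$. For $V=2$, it is attained by taking $r_{j,v}=\max(g_1,g_2)$ off the support.

For the upper bounds, let the $g_v$ be independent standard Gaussians. Choose levels $\tau_j\ge0$, and set $r_{j,v}=\max(g_v,\tau_j)$ off the support. The vectors $r_v-\tau$ are independent. Moreover,
$$\mathbb E(g_v-\tau_j)_+^2\le e^{-\tau_j^2/2},\qquad\tau_j\,\mathbb E(g_v-\tau_j)_+\le1/8 .$$
Expanding $\|r_u-r_v\|_{\mathsf L}^2$ gives
$$d_\star\le\max_v\sum_{j\in\mathcal N_v}\tau_j^2+\sum_je^{-\tau_j^2/2}+2n .$$
The choice $\tau_j^2=2\log(m/n)$ gives the first bound. The choice $\tau_j^2=2(1+\varepsilon)\log\min\mathcal S_j$ gives the second, since $\sum_vn_vv^{-1-\varepsilon}\le(1+1/\varepsilon)n$.

**Part (b).** Deleting tokens or shrinking supports cannot increase $d_\star$. So assume there are $k$ tokens with exactly $n'$ contexts each. Put $q_j=|\mathcal S_j|\le S$. Then $\sum_jq_j=kn'$ and $\sum_jq_j^2\le Skn'$.

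Take a scheme of cost $\beta$ with $\max\sigma=1$. We may assume $\beta\le3n'\log(k/S)$. Let $a_v=\mathbf 1_{\mathcal N_v}-q/k\in\mathbb R^m$ and $\mu=\|(a_v)\|_\sharp$, with the norm of App. B.5.

We first bound $\mu$ from below. Let $g^{\rm av}$ and $r_j^{\rm av}$ denote averages over tokens, and choose $u$ with $\|g_u-g^{\rm av}\|_2\ge1/2$. Since $r_j\ge g$,
$$r_j^{\rm av}-g^{\rm av}\ge\big(g_u-g^{\rm av}-(r_{j,u}-r_j^{\rm av})\big)_+ .$$
Testing the norm with $w_v=-\bar r_v/\sqrt\beta$ gives
$$\sqrt\beta\,\mu\ge\sum_jq_j\,\mathbb Er_j^{\rm av}\ge\frac{kn'}{2\sqrt{2\pi}}-\sqrt{Skn'\beta}\ge\frac{kn'}6 .\tag{20}$$

Next let $w$ attain $\mu$, with $\sum_vw_v=0$. Let $\xi\sim N(0,I_m)$ and $g'_v=\langle w_v,\xi\rangle$. Choose $\tau$ so that $p:=\mathbb P(N(0,1)>\tau)=(S/k)\log^4(k/S)$. Then $\tau^2\sim2\log(k/S)$. Define
$$\pi_v=p^{-1}\mathbf 1\{\langle\mathbf 1_{\mathcal N_v},\xi\rangle>\tau\sqrt{n'}\},\qquad X=\frac1k\sum_v\pi_v,\qquad y_v=\frac qk\,\pi_v-X\mathbf 1_{\mathcal N_v}.$$
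The $y_v$ sum to zero, are nonnegative off $\mathcal N_v$, and have means $-a_v$.

A Hermite expansion gives $\operatorname{Cov}(\pi_u,\pi_v)\le|\mathcal N_u\cap\mathcal N_v|/(n'p)$. Hence $\operatorname{Var}X\le S/(kp)$ and $\|y_v+a_v\|_{\mathsf L}\le2\sqrt{n'S/(kp)}$. Gaussian regression gives
$$\sum_{j,v}\mathbb E[y_{j,v}g'_v]=n'\sum_v\mathbb E[\pi_vg'_v]\ge\tau\sqrt{n'}\,\mu .$$

Replace $g'$ by the majorants of Lemma 2(c), split $y$ into its mean and its fluctuation, and let $\eta\to0$. We obtain
$$\tau\sqrt{n'}\,\mu\le\sqrt\beta\,\mu+2k\sqrt{\beta n'S/(kp)} .$$
With (20), this gives $\tau\sqrt{n'}-\sqrt\beta\le36\sqrt{n'}/\log(k/S)$, which proves (b).

**Part (c).** Restriction gives $d_\star\ge d_\star([k])\ge n/2$. For the reverse inequality, we construct a weak scheme on each $U$ with $|U|\ge2$. Call the tokens $v>k$ *rare*.

*Case (i): $|U\cap[k]|\ge2$.* Restrict a nearly optimal scheme to $U\cap[k]$. Normalize it so that $\max\sigma=1$ and $g_o=0$ for some token $o$, and clip. For rare $v$, set $g_v=0$ and $r_v=r_o$.

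*Case (ii): $|U\cap[k]|\le1$.* Choose a rare $u\in U$. Let $g_u$ be standard Gaussian, and let $g_v=0$ for $v\ne u$. On the contexts of the non-rare token, if there is one, set $r_{j,u}=(g_u)_+$ and $r_{j,v}=0$ for $v\ne u$. On all other contexts, set $r_{j,v}=(g_u)_+$ for every $v$. Then all pairs satisfy $\|r_v-r_{v'}\|_{\mathsf L}^2\le(n/2)\sigma(v,v')^2$.

In both cases, reset $r_{j,v}=g_v$ for rare $v$ and $j\in\mathcal N_v$. This produces majorants and moves each $r_v$ by at most $C\sqrt{n^{1-c}\ell}$ in $\mathsf L$. For any fixed $\varepsilon>0$, the result is a weak scheme with cost $(1+\varepsilon)d_\star([k])$ and tolerance $n^{-c/3}$. Proposition 3 completes the proof. ∎
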